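# Stability of demand-response with arbitrary return delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a grid in which ramp-limited suppliers face random-walk forecast errors. Unserved demand returns later, possibly in another area, according to an arbitrary time-invariant linear kernel. Let $H$ be the matrix of total amounts returned, assumed irreducible, and let $\rho(H)$ be its spectral radius. If $\rho(H)\le1$ and the noise has a third moment, local threshold policies keep the mean unserved demand below a bound that does not depend on the delays. If in addition the mean delays are finite and the noise has a positive, regular density, the system is ergodic. If $\rho(H)>1$ and the noise has a positive density, no causal policy is stabilizing. For one area with conserved demand, finite mean delay and light-tailed noise, we find the exact logarithmic tail of the backlog. It is the same for all delay laws, and no stabilizing policy improves on the threshold policy. The main tool is a pathwise inequality that bounds unserved demand by a sum of the noise over a Young diagram.

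## 1 Introduction

Demand-response replaces a blackout by a delay. The delayed demand comes back, however, and a supplier with a limited ramp rate may then have to delay it again. Le Boudec and Tomozei [9] asked whether this loop can be stabilized by a supplier who does not see the backlog. Their model has one area, and the backlog returns and evaporates at constant rates. They proved stability for positive evaporation and instability for negative evaporation, and they conjectured stability when demand is conserved.

Constant rates mean geometric delays, which make the system a Markov chain in the plane. Actual loads can behave very differently. Timers bring demand back after a fixed time, a fleet mixes appliances with evaporation of both signs, and vehicles or computing jobs may reappear elsewhere. A large backlog can then be invisible for long periods, during which the supplier ramps *down*. It is natural to expect that some delay laws sustain growing oscillations.

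We show that they do not. We let frustrated demand return according to any time-invariant linear kernel, in any finite number of areas. The *rebound matrix* $H$ records how much returns and where, but not when. Our contributions are the following.

- If $H$ is irreducible, $\rho(H)\le1$ and the noise has a third moment, local threshold policies keep the mean frustrated demand bounded, **uniformly over all delay laws** (Theorem 1). Periodic delays and delays of infinite mean are included. With finite mean delays and a positive, regular noise density, the system is ergodic (Theorem 2).
- If the delays are aperiodic with finite means, the mean frustrated demand stays bounded under arbitrary bounded power exchanges, for example over transmission lines (Theorem 1 and Lemma 2).
- If $H$ is irreducible, $\rho(H)>1$ and the noise has a positive density, every causal policy fails (Theorem 3).
- For one area with conserved demand, finite mean delay and a Cramér condition on the noise, the backlog exceeds $z$ with long-run probability $\exp(-(2+o(1))\sqrt{\gamma z})$. The explicit constant $\gamma$ depends only on the noise and the ramp-up rate, and no stabilizing policy achieves a larger one (Theorem 4).

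The conjecture of [9] is the special case of one area and geometric delays. We obtain it under a third-moment assumption, whereas [9] assumes two moments.

The system is not monotone: discarding part of the backlog can destabilize it (Appendix A.1). We use neither a comparison argument nor a Lyapunov function. Instead we prove a two-parameter analogue of Loynes' formula for a queue, in which intervals of time are replaced by Young diagrams.

Section 2 gives the model and relates it to earlier work. Section 3 states the results, and Section 4 proves them. The appendix shows how synchronized returns destroy stability.

## 2 Model and assumptions

### 2.1 Assumptions and notation

There are $n$ areas, and time is divided into slots $t=1,2,\dots$. Supplies and demands are vectors in $\mathbb R^n$. Inequalities and the positive and negative parts $x^\pm\ge0$ are taken coordinatewise, and $|x|=\sum_i|x_i|$.

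Supply is measured net of natural demand. Let $V(t-1)$ be the net supply planned for slot $t$, and $N(t)$ the new forecast error. The actual net supply is
$$U(t)=V(t-1)+N(t).$$
Let $B(t)$ be the returning demand. Let $L(t)$ be the power received from lines or storage; it is bounded by a constant and otherwise arbitrary. The *reserve*, the *frustrated demand* and the net amount of backlog served are
$$R(t)=U(t)+L(t)-B(t),\qquad F(t)=R(t)^-,\qquad S(t)=B(t)-F(t).$$
Thus $S=\min(U+L,B)$. We set $F(t)=L(t)=0$ for $t\le0$.

One unit of demand frustrated in area $j$ causes $h_{ij}(s)\ge0$ units to return in area $i$ after $s\ge1$ slots:
$$B(t)=b(t)+(h*F)(t),\qquad (h*F)(t)=\sum_{s\ge1}h(s)F(t-s).\tag{1}$$
The nonnegative summable sequence $b$ describes the initial backlog. The rebound matrix $H=\sum_s h(s)$ is assumed finite. We say that *mean delays are finite* if $\sum_s s\,h(s)$ is finite.

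At the end of slot $t$, the demand scheduled to return $s\ge1$ slots later and the total *backlog* are
$$\beta_t(s)=b(t+s)+\sum_{r\ge0}h(s+r)F(t-r),\qquad Z(t)=\sum_{s\ge1}\beta_t(s).\tag{2}$$

### 2.2 The stochastic model

The vectors $N(t)$, $t\in\mathbb Z$, are i.i.d. with mean zero and finite variance. Their coordinates may be dependent. The suppliers choose
$$V(t)=U(t)+I(t),\qquad -\xi\le I(t)\le\zeta,$$
where the ramp limits satisfy $\zeta_i\in(0,\infty)$ and $\xi_i\in(0,\infty]$. Policies and exchanges are *causal*: $N$, $I$ and $L$ are adapted to a filtration $(\mathcal F_t)$, and $N(t+1)$ is independent of $\mathcal F_t$.

A *threshold policy* with targets $r_i^*\ge\zeta_i$ is
$$I_i(t)=\max\{\min(\zeta_i,\;r_i^*-R_i(t)),\,-\xi_i\}.\tag{3}$$
Each area uses only its own current reserve.

The state is $X(t)=(V(t),\beta_t)$, with norm $\|X(t)\|=|V(t)|+\sum_s|\beta_t(s)|$. Under (3) with $L=0$, it is a Markov chain on a closed subset of $\mathbb R^n\times\ell^1$. Unless stated otherwise, $X(0)=(V(0),b)$ is deterministic. The system starts *at rest* if $b=0$ and $V(0)\ge\zeta$.

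### 2.3 Related models

For $h=0$, unserved demand is lost, as in the ramp-constrained market of Cho and Meyn [1]. The model of [9] is the case $n=1$, $L=0$ and
$$h(s)=\lambda(1-\lambda-\mu)^{s-1},\qquad 0<\lambda+\mu\le1 .$$
Here $H=\lambda/(\lambda+\mu)$, so $H\le1$ means that the evaporation $\mu$ is nonnegative. Gast, Le Boudec and Tomozei [5] later studied prices and efficiency in markets with demand-response. The use of randomization to desynchronize loads is familiar from other models [11].

Take $n=1$, $L=0$, $b=0$, $\xi=\infty$ and $V(0)=r^*=\zeta$. The model then reduces to the censored autoregression
$$F(t)=\big[F(t-1)+(h*F)(t)-(h*F)(t-1)-\zeta-N(t)\big]^+,$$
which has a double unit root when $H=1$. Duffy, Mavroeidis and Wycherley [2] prove ergodicity of finite-order censored autoregressions whose homogeneous deterministic part tends to zero. That condition fails here, because nonnegative constants are fixed points of this part. For $h=0$ the recursion is Lindley's, and Lemma 1 below gives the upper bound in Loynes' formula [10].

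Tails of order $e^{-c\sqrt z}$ are known for areas under random-walk excursions [3, 12]. Our lower bound in Theorem 4 uses the time-varying exponential tilt from that literature. The new part is the matching upper bound for the closed loop with a general delay law.

## 3 System stability under a threshold policy

### 3.1 Spectral radius at most one

We make two assumptions in this subsection.

- **(A)** There is a vector $v$ with positive entries such that $Hv\le v$.
- **(B)** $\mathbb E[(N_i^-)^3]<\infty$ for every $i$.

For irreducible $H$, (A) is equivalent to $\rho(H)\le1$, by the Perron–Frobenius theorem. It also holds for every $H$ with $\rho(H)<1$. We do not treat reducible matrices of spectral radius one that violate (A).

Put $c=\min_i\zeta_i/v_i$. Choose a centered variable $Y$ with $\mathbb E[(Y^+)^3]<\infty$ such that $\mathbb Ef(-N_i/v_i)\le\mathbb Ef(Y)$ for all $i$ and all increasing convex $f$. By Jensen's inequality, a sum of independent copies of the $n$ variables $-N_i/v_i$ will do. If they have a common law, $Y$ can have that law. For i.i.d. copies $Y_l$, let
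$$M=\sup_{k\ge0}\sum_{l=1}^k(Y_l-c/2).$$
The supremum of a random walk with negative drift has a finite second moment if the positive part of its increment has a finite third moment [8]. Hence $\mathbb EM^2<\infty$.

The initial state enters through
$$m=\max_i\frac{(\zeta_i-V_i(0))^+}{v_i}+\sum_t\max_i\frac{b_i(t)}{v_i},$$
which vanishes at rest. To account for exchanges, suppose that $|L_i(t)|\le Cv_i$. Let $u=\sum_{k\ge0}h^{*k}$, so that $u(0)$ is the identity and $u(-1)=0$, and put
$$\Theta=\max_i\sum_{j}\sum_{s\ge0}|u_{ij}(s)-u_{ij}(s-1)|\,\frac{v_j}{v_i}.$$

**Theorem 1.** *Assume (A), (B) and a threshold policy. If $L=0$, put $m'=m$. Otherwise assume $\Theta<\infty$ and put $m'=m+C(1+\Theta)$. Then*
$$\sup_t\mathbb EF_i(t)\le\frac{2v_i}{c}\,\mathbb E\big[(M+m')^2\big],\tag{4}$$
*and the laws of $(V(t),R(t),B(t))$ are tight. If mean delays are finite, then also $\sup_t\mathbb E|Z(t)|<\infty$.*

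For $L=0$, the delays do not appear in (4). For example, take identical areas at rest with Gaussian noise of variance $\sigma^2$, and let the rows of $H$ sum to at most one. Then $\mathbb P(M>x)\le e^{-\zeta x/\sigma^2}$, so
$$\mathbb EF_i(t)\le 4\sigma^4/\zeta^3$$
for all times, all delay laws and any number of areas.

For ergodicity we add an assumption that holds, for example, for nondegenerate Gaussian noise.

- **(C)** $N$ has an everywhere positive density $p$, and $\int|p(x+y)-p(x)|\,dx\le c_p|y|$ for some constant $c_p$ and all $y$.

**Theorem 2.** *Assume (A)–(C), finite mean delays, $L=0$ and a threshold policy. Then $X$ has a unique invariant probability $\pi$. From every initial state, $X(t)$ converges in distribution to $\pi$, and the law of the whole future $(R(t+s))_{s\ge1}$ converges in total variation to its stationary law.*

The key to Theorem 1 is a deterministic inequality. A *Young diagram* is a finite set $D=\{(k,l):k\ge0,\ 0\le l<\ell_k\}$ with integer row lengths $\ell_0\ge\ell_1\ge\cdots\ge0$.

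When the rows of $H$ sum to at most one, define the *backward path* $(J_k,T_k)_{k\ge0}$ as follows. It starts at $(i,0)$. From $(j,T)$ it moves to $(j',T+s)$ with probability $h_{jj'}(s)$, and it is killed with the remaining probability. We write $\mathbb P'$ and $\mathbb E'$ for probability and expectation over this path alone.

**Lemma 1.** *Let the rows of $H$ sum to at most one. Let $F\ge0$ be any sequence in $\mathbb R^n$ that vanishes for $t\le0$, and put $A=h*F-F$. Suppose that*
$$A_j(t-1)-A_j(t)\le x_j(t)\quad\text{whenever }F_j(t)>0.\tag{5}$$
*Then for every $(i,t)$ there is a Young diagram $D$, depending on the backward path, such that*
$$F_i(t)\le\mathbb E'\sum_{(k,l)\in D}x_{J_k}(t-T_k-l).\tag{6}$$
*The length $\ell_k$ is determined by the first $k$ steps, and it is zero once the path is killed. All times appearing in (6) are positive.*

In our application, $x$ is essentially $-\zeta-N$. Each cell costs $\zeta$, while a diagram with $a^2$ cells is a union of at most $2a$ segments, along each of which the noise is a random walk. This yields (4).

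The next lemma says when exchanges are allowed. Call $h$ *aperiodic* if $\gcd\{s\ge1:u_{jj}(s)>0\}=1$ for every $j$. For one area, this means that the possible delays have no common divisor greater than one.

**Lemma 2.** *We have $\Theta<\infty$ if $\rho(H)<1$. The same holds if $H$ is irreducible with $\rho(H)=1$, mean delays are finite, and $h$ is aperiodic.*

If the areas are linked by lines only, then $H$ is diagonal, and Theorem 1 and Lemma 2 apply to each area separately. Aperiodicity cannot be dropped (Appendix A.2).

### 3.2 Spectral radius larger than one

**Theorem 3.** *Let $H$ be irreducible with $\rho(H)>1$, and let $N$ have an everywhere positive density. There is $\theta>0$ such that, for every causal policy, all bounded causal exchanges and every initial state, the event*
$$\mathcal E=\Big\{\liminf_{t\to\infty}e^{-\theta t}|Z(t)|>0\Big\}$$
*has positive probability. Almost surely outside $\mathcal E$, $\max_iV_i(t)\to\infty$.*

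Theorems 2 and 3 combine into an exact criterion.

**Corollary 1.** *Let $H$ be irreducible. Assume (B), (C), finite mean delays and $L=0$. The following are equivalent:*

1. *$\rho(H)\le1$;*
2. *every threshold policy makes the system ergodic in the sense of Theorem 2;*
3. *some causal policy makes the laws of $(V(t),Z(t))$ tight.*

Under these assumptions, knowing the backlog, the kernel or the state of other areas does not enlarge the stability region.

For example, suppose that in one area a fixed share $p_k$ of each slot's frustrated demand falls on appliances with parameters $(\lambda_k,\mu_k)$, and that any remaining share is lost. The criterion becomes
$$\sum_k p_k\frac{\lambda_k}{\lambda_k+\mu_k}\le1 .$$
Negative evaporation can therefore be offset by mixing, but zero average evaporation is not enough. Equal shares with parameters $(\lambda,\pm\mu)$, $0<\mu<\lambda$, give $H=\lambda^2/(\lambda^2-\mu^2)>1$.

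### 3.3 Conserved demand and large excursions

The simulations in [9] show recurrent excursions to large backlogs. We quantify them when demand is conserved. Let $n=1$ and
$$\Lambda(\theta)=\log\mathbb Ee^{-\theta(\zeta+N)}.$$
Assume the *Cramér condition*: $\Lambda(\alpha)=0$ for some $\alpha>0$, and $\Lambda$ is finite near $\alpha$. Put
$$\gamma=-\int_0^\alpha\Lambda(\theta)\,d\theta>0 .$$

**Theorem 4.** *Let $n=1$, $H=1$, $d:=\sum_ss\,h(s)<\infty$ and $L=0$, and assume the Cramér condition.*

*(i) Under any threshold policy started at rest,*
$$\limsup_{z\to\infty}z^{-1/2}\log\sup_t\mathbb P(Z(t)>z)\le-2\sqrt\gamma .$$

*(ii) Under any causal policy for which the laws of $V(t)$ are tight,*
$$\liminf_{z\to\infty}z^{-1/2}\log\liminf_{t\to\infty}\mathbb P(Z(t)>z)\ge-2\sqrt\gamma .$$

*If (C) also holds, then $z^{-1/2}\log\pi(Z>z)\to-2\sqrt\gamma$ for every threshold policy.*

For Gaussian noise, $\gamma=2\zeta^3/(3\sigma^4)$. The exponent is unaffected by the delay law, the ramp-down limit and the target reserve.

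## 4 Proofs

### 4.1 Proof of Lemma 1

Write
$$f_k(l)=F_{J_k}(t-T_k-l),\qquad a_k(l)=A_{J_k}(t-T_k-l),$$
and set both to zero once the path is killed. Let $\mathcal G_k$ be generated by the first $k$ steps. The definition of $A$ gives
$$\mathbb E'[f_{k+1}(l)\mid\mathcal G_k]=f_k(l)+a_k(l),\tag{7}$$
and this remains true for $\mathcal G_k$-measurable $l$.

Let $D$ be the largest Young diagram on which $f$ is positive:
$$\ell_k=\min\{l\ge0:\ f_{k'}(l)=0\text{ for some }k'\le k\}.$$
Then $\ell_k$ is $\mathcal G_k$-measurable and $\ell_k\le(t-k)^+$. Let $\sigma_k$ be the sum in (6) over row $k$. Inequality (5) applies at each cell of this row, and telescoping gives
$$\sigma_k\ge a_k(\ell_k)-a_k(0).\tag{8}$$

Put $\Delta_k=f_k(0)-f_k(\ell_k)$. Then $\Delta_0=F_i(t)$ and $\Delta_t=0$. Either $\ell_{k+1}=\ell_k$ or $f_{k+1}(\ell_{k+1})=0$. Since $f\ge0$, in both cases
$$\Delta_{k+1}\ge f_{k+1}(0)-f_{k+1}(\ell_k).$$
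By (7) and (8),
$$\mathbb E'[\Delta_{k+1}\mid\mathcal G_k]\ge\Delta_k+a_k(0)-a_k(\ell_k)\ge\Delta_k-\sigma_k .$$
Taking expectations and summing over $k<t$ proves (6). ∎

### 4.2 Proof of Lemma 2

If $\rho(H)<1$, then $\sum_su(s)=\sum_kH^k$ is finite, and so is $\Theta$.

In the second case $Hv=v$. Replacing $h_{ij}$ by $h_{ij}v_j/v_i$, we may assume that $H$ is stochastic. Then $u_{ij}(s)$ is the probability that the backward path from $(i,0)$ visits $(j,s)$. Decomposing at the first visit to $j$ writes $u_{ij}$ as the convolution of a probability distribution with $u_{jj}$. It therefore suffices to treat $u_{jj}$, for which we follow Erdős, Feller and Pollard [4].

Let $\tau$ be the total delay accumulated by a path from $j$ at its first return to $j$. It has finite mean, and its support has greatest common divisor one. Hence
$$r(z)=\sum_{s\ge0}\mathbb P'(\tau>s)z^s=\frac{1-\mathbb E'z^\tau}{1-z}$$
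has summable coefficients and no zero in the closed unit disc. By Wiener's lemma, the reciprocal of such a series also has absolutely summable coefficients. Since $1/r(z)=(1-z)\sum_su_{jj}(s)z^s$, the claim follows. ∎

### 4.3 Proof of Theorem 1

Divide all quantities of area $i$ by $v_i$, and replace $h_{ij}$ by $h_{ij}v_j/v_i$. This preserves the form of the model. We may thus assume that all $v_i=1$ and that the rows of $H$ sum to at most one.

*The local inequality.* Since $r^*\ge\zeta$, policy (3) satisfies $I\ge\zeta-R^+$. Also $U-R^+=S-L$. Therefore
$$V(t)\ge S(t)-L(t)+\zeta,\qquad t\ge1.\tag{9}$$
Put $\delta(t)=L(t-1)-L(t)$. Put $e(1)=b(1)+(\zeta-V(0))^+$, and $e(t)=b(t)$ for $t\ge2$. Then $\sum_t\max_ie_i(t)\le m$.

By (1), $A(t)=S(t)-b(t)$ for $t\ge1$, and $A(0)=0$. If $F_i(t)>0$, then
$$S_i(t)=V_i(t-1)+N_i(t)+L_i(t).$$
Using (9) for $t\ge2$, and the definition of $e(1)$ for $t=1$, we obtain (5) with
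$$x_i(t)=\big(-N_i(t)-c/2\big)+e_i(t)+\delta_i(t)-c/2.\tag{10}$$
We apply Lemma 1 to each realization of the system.

*Decomposition into hooks.* Let $a=\#\{q:\ell_q>q\}$ be the number of diagonal cells of $D$. For $q<a$, the $q$th *arm* consists of the cells $(q,l)\in D$ with $l\ge q$. The $q$th *leg* consists of the cells $(k,q)\in D$ with $k>q$. The arms and legs partition $D$. Along any one of them, the times $t-T_k-l$ are distinct. We bound the four terms of (10) in turn.

First, let $M_q$ be the supremum of the partial sums of $-N_{J_k}(t-T_k-l)-c/2$ along the cells $(q,q),(q,q+1),\dots$. Define $M_q'$ likewise along $(q+1,q),(q+2,q),\dots$. Empty sums are included, and rows after killing are omitted. The first term contributes at most $M_q+M_q'$ on the $q$th arm and leg.

Second, $e$ contributes at most $m$ on each arm and each leg.

Third, suppose that $L\neq0$. On an arm the sum of $\delta$ telescopes, and it is at most $2C$. For the legs, put $g=u*\delta$. Then $\delta=g-h*g$, and
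$$g(t)=\sum_{s\ge0}\big(u(s-1)-u(s)\big)L(t-s),\qquad\text{so}\qquad |g_i(t)|\le C\Theta .$$
Fix $q$ and write $\bar g_k=g_{J_k}(t-T_k-q)$, with $\bar g_k=0$ after killing. The value of $\delta$ at cell $(k,q)$ is $\bar g_k-\mathbb E'[\bar g_{k+1}\mid\mathcal G_k]$. Since $\{\ell_k>q\}\in\mathcal G_k$, the mean contribution of the leg is
$$\mathbb E'\sum_{k>q}\mathbf 1_{\{\ell_k>q\}}(\bar g_k-\bar g_{k+1})\le2C\Theta\,\mathbb P'(q<a).$$

Fourth, the constant term contributes $-c|D|/2$, and $|D|\ge a^2=\sum_{q<a}(2q+1)$.

Adding these bounds gives
$$F_i(t)\le\mathbb E'\sum_{q<a}\Big(M_q+M_q'+2m'-\frac c2(2q+1)\Big)\le\Phi_i(t),$$
where
$$\Phi_i(t)=\mathbb E'\sum_{q\ge0}\Big[\Big(M_q+m'-\frac c4(2q+1)\Big)^++\Big(M_q'+m'-\frac c4(2q+1)\Big)^+\Big].$$
The process $\Phi$ is a fixed function of the shifted noise, so it is stationary.

*The mean.* Fix the backward path. Each of $M_q$ and $M_q'$ is a supremum of partial sums of independent variables, and is increasing and convex in each of them. Replace the variables $-N_j$ one at a time by independent copies of $Y$, first for finitely many terms and then in the limit by monotone convergence. This gives $\mathbb Ef(M_q)\le\mathbb Ef(M)$ and $\mathbb Ef(M'_q)\le\mathbb Ef(M)$ for nonnegative increasing convex $f$.

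For $y\ge0$, the midpoint inequality for convex functions gives
$$\sum_{q\ge0}\Big(y-\frac c4(2q+1)\Big)^+\le\frac2c\int_0^\infty(y-s)^+ds=\frac{y^2}{c}.$$
Hence $\mathbb E\Phi_i(t)\le2\,\mathbb E[(M+m')^2]/c$, which proves (4). The means of $B(t)$ are then bounded by (1). If mean delays are finite, those of $Z(t)$ are bounded by (2).

*Tightness of the supply.* By (9), $V_i(t)\ge-F_i(t)-C$. For an upper bound, let $\xi_i'=\min(\xi_i,1)$. Policy (3) gives
$$V_i(t)\le\max\{V_i(t-1)+N_i(t)-\xi_i',\ B_i(t)+C+r_i^*\}.$$
We have $B_i\le m+\bar B_i$, where $\bar B=h*\Phi$ is stationary and integrable. By iteration, $V_i(t)$ is at most the larger of $V_i(0)+\sum_{s=1}^t(N_i(s)-\xi_i')$ and
$$m+C+r_i^*+\sup_{k\ge0}\Big[\bar B_i(t-k)+\sum_{s=t-k+1}^t(N_i(s)-\xi_i')\Big].$$
The first quantity tends to $-\infty$. The second is stationary. It is finite almost surely, by the law of large numbers and because $\bar B_i(t-k)/k\to0$ by the Borel–Cantelli lemma. Thus $V$ is tight, and so is $R(t)=V(t-1)+N(t)+L(t)-B(t)$. ∎

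### 4.4 Proof of Theorem 2

*Existence.* By (2), (4) and the finiteness of mean delays,
$$\lim_{k\to\infty}\sup_t\mathbb E\sum_{s>k}|\beta_t(s)|=0.\tag{11}$$
Together with Theorem 1, this shows that the laws of $X(t)$ are tight in $\mathbb R^n\times\ell^1$. For fixed noise, the one-step map is continuous. The Krylov–Bogoliubov argument therefore gives an invariant probability $\pi$.

*Overlap of trajectories.* We absorb the initial state into a shift of the noise, a device familiar from stochastic delay equations [6]. For $x=(V(0),b)$, put $y^x(1)=V(0)-b(1)$ and $y^x(t)=b(t-1)-b(t)$ for $t\ge2$. Then $\sum_t|y^x(t)|\le2\|x\|$. Moreover, $R(1)=N(1)+y^x(1)$, and for $t\ge2$,
$$R(t)=R(t-1)+I(t-1)-(h*F)(t)+(h*F)(t-1)+N(t)+y^x(t).$$
Both $I$ and $F$ are functions of $R$. Hence the trajectory $R$ is the image of $N+y^x$ under a measurable map that does not depend on $x$.

The affinity $\int\sqrt{p(w)p(w+y)}\,dw$ is continuous and positive in $y$. By (C), it is at least $1-c_p|y|/2$. It is therefore at least $e^{-c_k|y|}$ on $|y|\le4k$, for some constant $c_k$. Affinities multiply over product measures [7], and two laws with affinity $\varrho$ differ by at most $\sqrt{1-\varrho^2}$ on any event. Consequently there is $\varepsilon_k>0$ such that
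$$|\mathbb P_x(R\in\Gamma)-\mathbb P_{x'}(R\in\Gamma)|\le1-\varepsilon_k\tag{12}$$
for all measurable $\Gamma$ and all $\|x\|,\|x'\|\le k$.

*A zero-one law.* Fix any two states $x,x'$, and start the chain from each with probability $1/2$. Let $G$ be a tail event of $R$. For each $t$, write $G=\{(R(t+s))_{s\ge1}\in\Gamma_t\}$ and put $g_t(y)=\mathbb P_y(R\in\Gamma_t)$. By the Markov property and martingale convergence, $g_t(X(t))\to\mathbf 1_G$ almost surely.

Suppose that $0<\mathbb P(G)<1$. By tightness, choose $k$ such that
$$\sup_t\mathbb P(\|X(t)\|>k)<\tfrac12\min\{\mathbb P(G),1-\mathbb P(G)\}.$$
For large $t$, the ball of radius $k$ then contains a state where $g_t>1-\varepsilon_k/2$ and a state where $g_t<\varepsilon_k/2$. This contradicts (12).

Thus $\mathbb P(G)\in\{0,1\}$, so $\mathbb P_x$ and $\mathbb P_{x'}$ agree on the tail σ-field of $R$. By reverse martingale convergence, the total variation distance between the two laws of $(R(t+s))_{s\ge1}$ tends to zero. Integrating $x'$ against $\pi$ gives the asserted convergence of trajectories.

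*Convergence of the state.* For $t>k$,
$$\beta_t(s)=\sum_{r<k}h(s+r)F(t-r)+\beta_{t-k}(s+k),\qquad V(t)=R(t)+I(t)+\beta_{t-1}(1).$$
So $X(t)$ equals a function of $R(t-k),\dots,R(t)$, up to an error that tends to zero in probability as $k\to\infty$, uniformly in $t$. This holds under $\mathbb P_x$ by (11), and under $\mathbb P_\pi$ by stationarity. Hence $X(t)$ converges in distribution to $\pi$. The argument applies to every invariant probability, which proves uniqueness. ∎

### 4.5 Proof of Theorem 3

The spectral radius of $H_\theta=\sum_se^{-\theta s}h(s)$ is continuous in $\theta\ge0$. It exceeds one at zero and tends to zero at infinity. Choose $\theta>0$ with $\rho(H_\theta)=1$, and a positive vector $w$ with $w^{\mathsf T}H_\theta=w^{\mathsf T}$. Define the discounted backlog
$$\hat Z(t)=\sum_{s\ge1}e^{-\theta s}\,w\cdot\beta_t(s),\qquad 0\le\hat Z(t)\le|w|\,|Z(t)|.$$
Since $\beta_t(s)=\beta_{t-1}(s+1)+h(s)F(t)$ and $\beta_{t-1}(1)=B(t)$,
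$$\hat Z(t)=e^\theta\hat Z(t-1)-w\cdot S(t).$$
Under any policy,
$$S(t+j)\le V(t)+L(t+j)+\sum_{l=1}^j\big(\zeta+N(t+l)\big).\tag{13}$$
It follows that, for positive constants $c_1,c_2,c_3$,
$$\liminf_{k\to\infty}e^{-\theta k}\hat Z(t+k)\ge-c_1\,w\cdot V(t)-c_2-c_3\sum_{l\ge1}e^{-\theta l}\,w\cdot N(t+l).$$

The series converges absolutely almost surely and is independent of $\mathcal F_t$. Its law does not depend on $t$, and its support is unbounded below. Hence
$$\mathbb P(\mathcal E\mid\mathcal F_t)\ge\chi(w\cdot V(t))$$
for a strictly positive nonincreasing function $\chi$. Taking $t=0$ gives $\mathbb P(\mathcal E)>0$. By Lévy's zero-one law, the left side tends to zero almost surely outside $\mathcal E$. There we must have $w\cdot V(t)\to\infty$. ∎

### 4.6 Proof of Theorem 4

*Part (i).* Fix $t$ and put $W_s=-\zeta-N(t-s)$. At rest and without exchanges, (6) and (10) give
$$F(t)\le\mathbb E'G(T),\qquad G(T)=\sup_D\sum_{(k,l)\in D}W_{T_k+l}\ge0.$$
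Here $T$ is a renewal process with increment law $h$, and $D$ ranges over all Young diagrams.

**Step 1: rounding the diagrams.** There are too many diagrams for a sharp union bound, so we first reduce their number. Given $K>1$, let $\mathcal D$ be the family of nonempty diagrams whose nonzero row lengths lie in $\{\lfloor(1+K^{-2})^j\rfloor:j\ge0\}$. Only $O(\log(a+1))$ of these lengths are at most $a$, and a diagram is determined by the multiplicities of its row lengths. So $\mathcal D$ contains at most $\exp(O(\log^2(a+1)))$ diagrams with $a$ cells.

Rounding each row up embeds a nonempty diagram $D$ in some $D'\in\mathcal D$ with $|D'\setminus D|\le K^{-2}|D'|$. Put $\tilde W_s=\max(W_s,-K)+1/K$. Then
$$\sum_DW_{T_k+l}\le\sum_{D'}\tilde W_{T_k+l}.$$

Fix $\alpha_0\in(0,\alpha)$ and put $\psi(\theta)=-\log\mathbb Ee^{\theta\tilde W_0}$. As $K\to\infty$, $\psi\to-\Lambda$ uniformly on $[0,\alpha_0]$. Take $K$ large enough that $\kappa:=\psi(\alpha_0)>0$. By concavity, $\psi(\alpha_0y)\ge\kappa y$ for $y\in[0,1]$. The number $\gamma_0=\int_0^{\alpha_0}\psi$ can be made arbitrarily close to $\gamma$ by the choice of $\alpha_0$ and $K$.

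**Step 2: a bound for every path.** Fix $T$ and $D\in\mathcal D$. The variable $\tilde W_s$ occurs in the sum over $D$ with multiplicity
$$\varphi(s)=\#\{k:T_k\le s<T_k+\ell_k\}.$$
We have $\varphi(-1)=0$. The function $\varphi$ increases by at most one per step, and only at epochs $T_k$ with $\ell_k>0$. Let $\nu=\max\varphi$. Then $\varphi$ takes all the values $1,\dots,\nu$, so $|D|=\sum_s\varphi(s)\ge\nu^2/2$. Thus
$$\Psi_D:=\sum_s\psi\big(\alpha_0\varphi(s)/\nu\big)\ge\kappa|D|/\nu\ge\kappa\sqrt{|D|/2}\ge\kappa\nu/2.\tag{14}$$

Use $y^+\le e^{\theta y}/\theta$ with $\theta=\alpha_0/\nu$. For $x\ge0$ this gives
$$\mathbb E\Big(\sum_s\varphi(s)\tilde W_s-x\Big)^+\le\frac{\nu}{\alpha_0}\exp(-\alpha_0x/\nu-\Psi_D).$$
Fix $\eta\in(0,1)$. By (14) and the count in Step 1, $\sum_{D\in\mathcal D}\nu e^{-\eta\Psi_D}$ is bounded uniformly in $T$. Therefore
$$\mathbb E(G(T)-x)^+\le c_1\exp\Big(-\inf_{D\in\mathcal D}Q_D\Big),\qquad Q_D=\frac{\alpha_0x}{\nu}+(1-\eta)\Psi_D,\tag{15}$$
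with $c_1$ independent of $T$ and $x$. In particular, by (14), there is $c_2>0$ such that
$$\mathbb E(G(T)-x)^+\le c_1e^{-c_2\sqrt x}\quad\text{for all }T\text{ and }x\ge0.\tag{16}$$

**Step 3: a sharp bound for typical paths.** Let $x\to\infty$ and $q=\lceil x^{1/4}\rceil$. Call $T$ *good* if
$$T_{k+q}-T_k\ge(1-\eta)dq\quad\text{for all }k\le x^2 .$$
The increments of $T$ are nonnegative, so Chernoff's bound applies to their lower deviations. For some $c_3>0$ and all large $x$,
$$\mathbb P'(\text{not good})\le(x^2+1)e^{-c_3q}\le x^{-2}.$$

We claim that, uniformly over good $T$ and $D\in\mathcal D$,
$$Q_D\ge(2-o(1))(1-\eta)\sqrt{d\gamma_0x}.\tag{17}$$
This is immediate if $\nu<x^{1/3}$, and it follows from (14) if $|D|>x^2$. Assume that neither holds.

Take a level $y\in\{q,2q,\dots\}$ with $y+q\le\nu$. Let $s_2$ be the first time at which $\varphi=y+q$, and $s_1$ the last time $s\le s_2$ with $\varphi(s-1)<y$. Then $\varphi(s_1)=y$, and $y\le\varphi<y+q$ on $[s_1,s_2)$. Moreover, $s_1=T_k$ for some $k<|D|$, and $(s_1,s_2]$ contains at least $q$ epochs. Hence $\varphi$ spends at least $(1-\eta)dq$ slots in $[y,y+q)$.

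Summing over $y$ bounds $\Psi_D$ below by a Riemann sum whose relative mesh $q/\nu$ tends to zero uniformly:
$$\Psi_D\ge(1-o(1))(1-\eta)\,d\,\nu\,\gamma_0/\alpha_0 .$$
The arithmetic-geometric mean inequality now gives (17).

**Step 4: averaging.** On good paths use $G\le x+(G-x)^+$, and on the others use $G\le x^2+(G-x^2)^+$. This gives
$$F(t)\le x+1+\mathbb E'\big[(G-x)^+;\text{good}\big]+\mathbb E'(G-x^2)^+ .$$
By (15)–(17),
$$\sup_t\mathbb E(F(t)-x-1)^+\le\exp\big(-(2-o(1))(1-\eta)\sqrt{d\gamma_0x}\big).$$
By (2), $Z(t)/d$ is a convex combination of $F(t),F(t-1),\dots$. By Jensen's inequality, the same bound holds for $\mathbb E(Z(t)/d-x-1)^+$, and hence for $\mathbb P(Z(t)>d(x+2))$. Set $z=d(x+2)$, and then let $\eta\to0$ and $\gamma_0\to\gamma$. This proves (i).

*Part (ii).* Choose $K>0$ with $\mathbb P(V(t)\le K)\ge1/2$ for all $t$. Since $H=1$, we have $Z(t)=Z(t-1)-S(t)$. By (13) and causality,
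$$\mathbb P(Z(t+k)>z)\ge\tfrac12\,\mathbb P(\Xi_k>z+kK),\qquad \Xi_k=\sum_{l=1}^kl\,W_l ,$$
where the $W_l$ are i.i.d. copies of $-\zeta-N$.

Let $\mathbb Q$ tilt the law of $W_l$ exponentially with parameter $\alpha l/k$. Under $\mathbb Q$, the variance of $\Xi_k$ is $O(k^3)$, and its mean is
$$\sum_{l=1}^kl\Lambda'(\alpha l/k)\sim\frac{k^2}{\alpha^2}\int_0^\alpha\theta\Lambda'(\theta)\,d\theta=\frac{\gamma k^2}{\alpha^2}.$$
Thus $|\Xi_k-\mathbb E_{\mathbb Q}\Xi_k|\le k^{7/4}$ with $\mathbb Q$-probability tending to one. On this event,
$$\frac{d\mathbb P}{d\mathbb Q}=\exp\Big(-\frac\alpha k\Xi_k+\sum_{l=1}^k\Lambda(\alpha l/k)\Big)=\exp\big(-(2+o(1))\gamma k/\alpha\big).$$
Take $k=\lceil(1+\varepsilon)\alpha\sqrt{z/\gamma}\,\rceil$. For large $z$, the same event implies $\Xi_k>z+kK$. Letting $\varepsilon\to0$ proves (ii).

Finally, under (C), part (i) bounds $\pi(Z>z)$ from above, by Theorem 2 and the portmanteau theorem. The proof of (ii) applies to the stationary chain and gives the lower bound. ∎

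## Appendix A: Impact of synchronized returns

### A.1 With a common clock

Time invariance of the kernel cannot be dropped from Theorem 1. Take one area with $L=0$, $\xi=\infty$ and a threshold policy. Suppose that demand returns only in even slots:
$$B(2k+1)=0,\qquad B(2k+2)=F(2k)+\vartheta F(2k+1),\qquad \vartheta\in\{0,1\}.$$
For $\vartheta=1$, demand is conserved and no delay exceeds two slots. For $\vartheta=0$, the system is obtained from the stable kernel $h(2)=1$ by *discarding* all demand frustrated in odd slots.

In odd slots, $V=\min(U+\zeta,r^*)\le r^*$. In even slots, $V\le U+\zeta$. Hence, for $k\ge1$,
$$V(2k+1)\le r^*-\big(2\zeta+N(2k)+N(2k+1)\big)^- .$$
Also $F(2k+2)\ge F(2k)-V(2k+1)-N(2k+2)$. By the law of large numbers, almost surely,
$$\liminf_{k\to\infty}\frac{F(2k)}k\ge\mathbb E\big(2\zeta+N(1)+N(2)\big)^--r^* .$$
The right side is positive for Gaussian noise of large enough variance. Both systems are then unstable.

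### A.2 With a fixed timer and periodic exchanges

Take one area with $h(2)=H=1$, $N=0$, $b=0$, $\xi\ge\zeta$ and a threshold policy. Let $L(t)=C$ in odd slots and $L(t)=-C$ in even slots, where $2C>r^*$. Start from $V(0)=r^*+\zeta-C$.

By induction, every odd slot has $B=0$, $R=r^*+\zeta$ and $I=-\zeta$. Every even slot has $R=r^*-2C-B<0$ and $I=\zeta$. Hence $F(2k)=k(2C-r^*)\to\infty$.

If instead any fraction $\varepsilon\in(0,1)$ of the frustrated demand returns after three slots and the rest after two, the kernel is aperiodic. By Theorem 1 and Lemma 2, the backlog is then bounded under the same exchanges.
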